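\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{\textbf{Definition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{remark}{\textbf{Remark}}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bS}{\bar S}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\begin{center}
{\Large \bf Asymptotic Capacity Theorems and the Suboptimality of Gaussian Signaling for Cognitive Interference Channels with State}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The scalar Gaussian cognitive interference channel with state of Duan and Liang is studied. Both transmitters know a message that both receivers must decode. Transmitter 2, which alone knows the state noncausally, has a further message for receiver 2. Let $a$ be the gain from transmitter 2 to receiver 1, and let $c$ be the gain of the state at receiver 2. When the power of transmitter 2 is bounded, the capacity region is determined to within a factor that tends to one as $|a|$ and $|c|$ grow, uniformly in all other parameters. In this limit the same power yields the full dirty paper rate at both receivers at once. The scheme selects among several finite-dimensional lattice precodings of one message in order to carry the other. The limiting capacity region is also determined when $|a|$ grows and $c$ vanishes, with bounded power received from transmitter 2 at receiver 1. The inner bound formed by superposition, Marton and Gel'fand-Pinsker coding is then examined. With jointly Gaussian variables, any number of letters and power control, it can lose a factor arbitrarily close to two, and for every $a$ with $|a|\notin\{0,1\}$ it is not tight for some values of the other parameters. With arbitrary variables and any fixed number $k$ of letters, it is not tight on some channel that depends on $k$. The exact capacity region at fixed gains remains open in general.
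\end{abstract}

\section{Introduction}

A transmitter that knows the interference on its link in advance can precode against it. Gel'fand and Pinsker \cite{GP} found the capacity of such a link, and Costa \cite{Costa} showed that on the Gaussian channel a Gaussian auxiliary variable removes the effect of the interference completely. Gaussian dirty paper coding is also optimal for the broadcast channel with private messages \cite{Steinberg} and for the cooperative multiple access channel with one informed encoder \cite{SSV}. The problem is harder when one message must reach two receivers that see different interference. For equal noise levels and strong independent interferences, time division between the receivers is asymptotically optimal \cite{Khisti}. Approximate capacity results for such channels are given in \cite{Khisti,Rini}, and an inner bound that adds Marton coding \cite{Marton} is given in \cite{NEC}.

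Cognitive interference channels with state were introduced in \cite{SSV2}. Duan and Liang \cite{DL} studied the version in which the message of the primary transmitter must be decoded by both receivers. Without state, the capacity region of this model is known and is achieved by Gaussian signals \cite{Liang09}. With the state known only at the cognitive transmitter, Duan and Liang evaluated a superposition and Gel'fand-Pinsker inner bound with Gaussian variables. They showed that it meets an outer bound on parts of the boundary, and on the whole boundary under less noisy conditions. They left open the rest of the region, and with it the question of whether Gaussian dirty paper coding is the right scheme for this channel.

In this paper we show that it is not, and we find a scheme that is asymptotically optimal in a regime where Gaussian coding can lose half of the rate. The channel is
\[
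Y=X_1+aX_2+S+N_1,\qquad Z=bX_1+X_2+cS+N_2,
\]
with input powers $P_1,P_2$, state power $Q$, and unit noise powers. Our results are as follows.

We first consider large $|a|$ and $|c|$, with $P_2$ bounded. Each receiver by itself imposes a dirty paper bound. The two bounds call for different precoders, so one expects transmitter 2 to have to divide its power between them. We show that no division is needed: the region given by the two bounds is achievable up to a factor $1-o(1)$, uniformly in $b,P_1,P_2$ and $Q$ (Theorem \ref{th:large}). Since the guarantee is multiplicative, it remains informative at low signal-to-noise ratio, where an additive gap says nothing. In the scheme, transmitter 2 prepares several lattice precodings of each block, any of which serves receiver 1. Receiver 2 observes the state well enough to approximate all of them. The choice among them is then the input of a second dirty paper code.

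We next consider large $|a|$ and small $|c|$, with $a^2P_2$ bounded. Receiver 2 can no longer resolve the state finely, and a new converse shows that the power must now be divided. We determine the limiting capacity region in this case too (Theorem \ref{th:small}). Comparing the two limits shows that a stronger state at receiver 2 can nearly double a weighted sum capacity.

We finally study an envelope of the inner bounds of \cite{DL} and \cite{NEC} and of their multi-letter extensions. With jointly Gaussian variables, the envelope can lose a factor arbitrarily close to two. It is also not tight on some channel for each $a$ with $|a|\notin\{0,1\}$ (Theorem \ref{th:gauss}). Allowing arbitrary variables does not repair this at any fixed number of letters: for each $k$ there is a scalar Gaussian channel on which the $k$-letter envelope misses an achievable rate pair (Theorem \ref{th:letter}).

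The closest earlier instance of a large loss from Gaussian dirty paper coding is the doubly dirty multiple access channel \cite{Philosof}. There the gain comes from aligning two separate encoders on a lattice, whereas here one encoder knows the state and both messages. Gains from non-Gaussian perturbations in channels without state appear in \cite{AZ,HK26}. Marton's bound was recently shown to be suboptimal for discrete broadcast channels \cite{HLL}, and an uncomputability result for Gaussian networks with many users is given in \cite{Uncomp}. When $|b|$ is large, receiver 2 learns the primary message from transmitter 1, and our model resembles the broadcast channel with state and message side information \cite{OS}. Our scheme uses the lattice precoder of Erez, Shamai and Zamir \cite{ESZ}. Choosing among equivalent representations of a message is familiar from selected mapping \cite{SLM}; our contribution is to use that choice as the input of a second dirty paper code and to show that this is efficient.

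Section \ref{sec:model} defines the model and the inner bounds under study. Section \ref{sec:cap} proves the two capacity theorems, and Section \ref{sec:sub} treats Gaussian and finite-letter coding. Section \ref{sec:con} concludes. The longer proofs are in the appendices.

\section{Channel Model}\label{sec:model}

The outputs of receivers 1 and 2 at time $i$ are
\begin{equation}\label{eq:model}
Y_i=X_{1i}+aX_{2i}+S_i+N_{1i},\qquad Z_i=bX_{1i}+X_{2i}+cS_i+N_{2i}.
\end{equation}
Here $S_i\sim\cN(0,Q)$ and $N_{1i},N_{2i}\sim\cN(0,1)$ are all independent, $a,b,c$ are real, and $P_1,P_2,Q>0$. Logarithms are natural, $C(x)=\frac12\log(1+x)$, and $\bS=S/\sqrt Q$. The same letters denote blocks of symbols when the length is clear, and $|\cdot|$ is the Euclidean norm.

\begin{definition}
A code of length $n$ has independent uniform messages $W_1,W_2$ of rates $R_1,R_2$, independent of the state. The input $X_1^n$ is a function of $W_1$, the input $X_2^n$ is a function of $(W_1,W_2,S^n)$, and $|X_j^n|^2\le nP_j$. Receiver 1 estimates $W_1$ from $Y^n$, and receiver 2 estimates $W=(W_1,W_2)$ from $Z^n$. The capacity region $\cC$ is the closure of the set of rate pairs for which the average error probability can be made to vanish.
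\end{definition}

We next describe the inner bounds studied in Section \ref{sec:sub}. On a block of $k$ letters, let $(T,U,V,X_1,X_2)$ be jointly distributed with $S$ and independent of the noises. We require that $X_1$ be a function of $T$ and independent of $S$, that $\E|X_j|^2\le kP_j$, and that the information terms below be finite. Put
\[
I_1=I(TU;Y)-I(TU;S),\quad I_2=I(TV;Z)-I(TV;S),\quad I_{12}=I(U;V|TS).
\]

\begin{definition}\label{def:R}
The region $\cR_k$ is the closure of the set of nonnegative pairs that satisfy, for some such variables,
\begin{align}
kR_1&\le I_1,\label{eq:Ra}\\
kR_2&\le I_2-I(X_1;Z),\label{eq:Rb}\\
k(R_1+R_2)&\le I_2,\label{eq:Rc}\\
k(R_1+R_2)&\le I_1+I(V;Z|T)-I(V;S|T)-I_{12},\label{eq:Rd}\\
k(2R_1+R_2)&\le I_1+I_2-I_{12}.\label{eq:Re}
\end{align}
The Gaussian region $\cG$ is the closure of the union over all $k$ of the same sets, with all terms conditioned on a time-sharing variable independent of $S$, and with all variables jointly Gaussian given its value. The power constraints are imposed on average over that value.
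\end{definition}

We use these regions only as envelopes of known bounds. The $k$-letter extension of \cite[Theorem 1]{DL} is contained in $\cR_k$: take our $T$ to be its $(X_1,T,U)$ and our $U$ to be constant. In particular, $\cG$ contains every jointly Gaussian evaluation of that bound. For $X_1=0$ and $R_2=0$, the achievable rate of \cite[Theorem 1]{NEC} is given by \eqref{eq:Ra}, \eqref{eq:Rc} and \eqref{eq:Re}. It is also contained in $\cR_k$. Indeed, if \eqref{eq:Rd} fails, then \eqref{eq:Re} gives $kR_1\le I(T;Z)-I(T;S)$, and $V$ can be dropped. Time sharing does not enlarge $\cR_k$, because the time-sharing variable can be absorbed into $T$.

\section{Capacity under Strong Interference}\label{sec:cap}

In this section we give an outer bound and an inner bound that hold for all parameters, and then derive the two capacity theorems.

\subsection{Inner and Outer Bounds}

A \emph{power split} is a tuple $(s,u,v,p)$ with $0\le s\le\sqrt{P_1}$, $p\ge0$ and $u^2+v^2+p\le P_2$. Transmitter 1 uses amplitude $s$. Transmitter 2 uses amplitude $u$ along the primary signal, amplitude $v$ along the state, and power $p$ for precoding. Define
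\begin{align*}
u_1&=s+au,& v_1&=\sqrt Q+av,& A_1&=C\Big(\frac{u_1^2}{1+a^2p+v_1^2}\Big),\\
u_2&=bs+u,& v_2&=c\sqrt Q+v,& A_2&=C\Big(\frac{u_2^2}{1+p+v_2^2}\Big).
\end{align*}

\begin{proposition}[Outer Bound]\label{pr:outer}
We have $\cC\subseteq\cO$, where $\cO$ consists of the nonnegative pairs that satisfy, for some power split,
\begin{equation}\label{eq:outer}
R_1\le A_1+C(a^2p),\qquad R_2\le C(p),\qquad R_1+R_2\le A_2+C(p).
\end{equation}
\end{proposition}
\begin{proof}
This is the single-receiver argument of \cite{SSV,DL}, applied to both receivers with the same second moments. It is given in Appendix \ref{ap:outer}.
\end{proof}

The power $p$ is counted in full at both receivers in \eqref{eq:outer}. The next definition isolates the task of achieving this.

\begin{definition}
A $k$-letter \emph{precoder} of power $p$ is a triple $(\Theta,V,X')$, jointly distributed with $\bS\in\R^k$ and independent of the noises. Each of $\Theta$ and $X'\in\R^k$ is independent of $\bS$, $\E|X'|^2\le kp$, and $I(V;\bS|\Theta)<\infty$. With $Y'=aX'+v_1\bS+N_1$ and $Z'=X'+v_2\bS+N_2$, its rates are
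\[
r_1=\tfrac1kI(\Theta;Y'),\qquad r_2=\tfrac1k\big[I(V;Z'|\Theta)-I(V;\bS|\Theta)\big].
\]
\end{definition}

\begin{proposition}[Inner Bound]\label{pr:inner}
For every power split and every precoder of power $p$, the nonnegative pairs satisfying
\begin{equation}\label{eq:inner}
R_1\le A_1+r_1,\qquad R_2\le r_2,\qquad R_1+R_2\le A_2+r_2
\end{equation}
belong to $\cC$. The same is true if the first bound is replaced by
\begin{equation}\label{eq:inner2}
R_1+R_2\le A_1+\tfrac1k\big[I(\Theta V;Y')-I(V;\bS|\Theta)\big].
\end{equation}
\end{proposition}
\begin{proof}
Suppose that $T$ is independent of $S$ and determines $X_1$. Then \cite[Theorem 1]{DL}, with its $U$ constant or equal to $V$, shows that a pair is achievable if
\[
R_2\le I(V;Z|T)-I(V;S|T),\qquad R_1+R_2\le I(TV;Z)-I(V;S|T),
\]
and either $R_1\le I(T;Y)$ or $R_1+R_2\le I(TV;Y)-I(V;S|T)$. We apply this to blocks of $k$ letters, with the usual extension to continuous alphabets and input costs. Take $X_0\sim\cN(0,I_k)$ independent of everything else, and set
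\[
T=(X_0,\Theta),\qquad X_1=sX_0,\qquad X_2=uX_0+v\bS+X'.
\]
Then $Y=u_1X_0+Y'$ and $Z=u_2X_0+Z'$. Linear estimation of $X_0$ gives $I(X_0;Y)\ge kA_1$ and $I(X_0;Z)\ge kA_2$. The chain rule yields \eqref{eq:inner} and \eqref{eq:inner2}.
\end{proof}

We now construct precoders. Every lattice $\Lambda\subset\R^k$ below is scaled so that the uniform law on its Voronoi cell has second moment one per dimension. Its shaping loss is
\[
L_\Lambda=\tfrac12\log(2\pi e)-\tfrac1k\log(\text{volume of the cell}).
\]
There are lattices with $L_\Lambda\to0$ as $k\to\infty$ \cite{ZF}. We write $[y]$ for $y$ reduced modulo $\Lambda$ into the Voronoi cell.

\begin{lemma}[Lattice Precoding \cite{ESZ}]\label{lm:esz}
Let $\Theta$, $B$ and $N$ be independent, with $\Theta$ uniform on the Voronoi cell, $B$ arbitrary, and $N\sim\cN(0,I_k)$. For real $g$, put $\beta=g/(1+g^2)$ and $x=[\Theta-\beta B]$. Then $x$ is uniform on the cell and independent of $(B,N)$, and
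\[
I(\Theta;gx+B+N)\ge k\big(C(g^2)-L_\Lambda\big).
\]
\end{lemma}
\begin{proof}
The first claim is translation invariance of the uniform law modulo $\Lambda$. Modulo $\Lambda$, the vector $\beta(gx+B+N)-\Theta$ equals $(\beta g-1)x+\beta N$, whose second moment per dimension is $1/(1+g^2)$. Reduction modulo $\Lambda$ does not increase the norm. Hence $h(\Theta|gx+B+N)\le\frac k2\log\frac{2\pi e}{1+g^2}$, which proves the bound.
\end{proof}

The conventional way to serve both receivers divides the power between two layers.

\begin{lemma}[Two Layers]\label{lm:layers}
For every $\Lambda$ and $q,z\ge0$ there is a precoder of power $q+z$ with
\[
r_1\ge C(a^2z)-L_\Lambda,\qquad r_2\ge C(q+z)-C(z).
\]
\end{lemma}
\begin{proof}
Take $X''\sim\cN(0,qI_k)$ independent of $\bS$. Let $x$ be as in Lemma \ref{lm:esz}, with $g=a\sqrt z$, $B=aX''+v_1\bS$, and $\Theta$ independent of $(X'',\bS)$. Set
\[
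X'=X''+\sqrt z\,x,\qquad V=X''+\alpha v_2\bS,\qquad \alpha=\frac q{1+q+z}.
\]
Lemma \ref{lm:esz} gives the bound on $r_1$. For $q>0$ we have $kr_2\ge h(X'')-h(V-\alpha Z')$, and $V-\alpha Z'$ has second moment $q(1+z)/(1+q+z)$ per dimension. For $q=0$ the bound on $r_2$ is trivial.
\end{proof}

The following lemma is the main construction of the paper. It uses the same power for both receivers.

\begin{lemma}[Selection]\label{lm:select}
Fix a lattice $\Lambda\subset\R^k$, an integer $M\ge2$ and $\eta>0$. There exist $p_0,\lambda_0>0$, depending only on $\Lambda,M,\eta$, with the following property. For all $a$, all $p\le p_0$, and all $v_1,v_2$ with $|v_1|\le\lambda_0|v_2|$, there is a precoder of power $p$ with
\[
r_1\ge C(a^2p)-L_\Lambda-\frac{\log M}k,\qquad r_2\ge\Big(1-\frac1M-\eta\Big)\frac p2 .
\]
\end{lemma}
\begin{proof}
We outline the scheme here and give the proof in Appendix \ref{ap:select}. The variable $\Theta$ consists of $M$ independent dithers. They produce $M$ candidate signals $x_1,\dots,x_M$, each precoded for receiver 1 as in Lemma \ref{lm:esz}. One candidate $x_J$ is sent. Not knowing $J$ costs receiver 1 at most $\log M$ per block.

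As a function of the interference at receiver 2, each candidate is the gradient of a Lipschitz function $\phi_j$. When $|v_2|\gg|v_1|$, these gradients rarely change much on the scale of the noise, so that
\[
\phi_j(Z')\approx\phi_j(v_2\bS)+\sqrt p\,\langle x_j,x_J\rangle+\langle x_j,N_2\rangle,\qquad j=1,\dots,M.
\]
Receiver 2 can compute the left side from $\Theta$ and $Z'$. This is an $M$-dimensional channel with input $J$ and with additive interference known to transmitter 2. The variable $V$ precodes against that interference. The mean responses to the $M$ inputs are orthogonal, and only their common average, a fraction $1/M$ of the power, is wasted.
\end{proof}

\subsection{Capacity Theorem: Large $|c|$}

\begin{theorem}[Capacity]\label{th:large}
For every $\eps\in(0,1)$ and $\bar P<\infty$ there is a $K$ such that
\[
(1-\eps)\,\cO\subseteq\cC\subseteq\cO
\]
whenever $|a|\ge K$, $|c|\ge K$ and $P_2\le\bar P$. The number $K$ does not depend on $b$, $P_1$, $P_2$ or $Q$.
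\end{theorem}
\begin{proof}
It suffices to prove the first inclusion with the factor $(1-\eps)e^{-\eps}$.

\emph{Step 1: the precoder.} Choose $M\ge4/\eps$ and $\eta=\eps/4$. Choose $\Lambda$ with
\[
L_\Lambda+\frac{\log M}{k}\le\frac\eps2C(\eps).
\]
Let $p_0,\lambda_0$ be given by Lemma \ref{lm:select}, and decrease $p_0$ if needed so that $p_0\le\eps^4/4$. Call a power split \emph{good} if $p>p_0$ or $|v_1|\le\lambda_0|v_2|$. We claim that, when $|a|$ is large enough in terms of $\eps$ and $\bar P$, every good split has a precoder with
\begin{equation}\label{eq:both}
r_1\ge(1-\eps)C(a^2p),\qquad r_2\ge(1-\eps)C(p).
\end{equation}
Assume $\eps/a^2\le p_0$. There are three ranges of $p$.

If $\eps/a^2\le p\le p_0$, Lemma \ref{lm:select} gives $r_1\ge(1-\eps/2)C(a^2p)$ and $r_2\ge(1-\eps/2)p/2$.

If $p<\eps/a^2$, use the precoder of power $\eps/a^2$ with probability $a^2p/\eps$, and send zero otherwise. Include the switch in $\Theta$. Since $C(\eps)\ge(1-\eps/2)\eps/2$, we obtain $r_1\ge(1-\eps/2)^2a^2p/2$ and $r_2\ge(1-\eps/2)p/2$.

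If $p_0<p\le\bar P$, use Lemma \ref{lm:layers} with $z$ defined by $C(z)=\eps C(p_0)$ and with $q=p-z$. The bound on $r_2$ follows at once. The bound on $r_1$ holds for large $|a|$, because $(C(a^2z)-L_\Lambda)/C(a^2\bar P)\to1$.

This proves \eqref{eq:both}. By Proposition \ref{pr:inner}, the region \eqref{eq:outer} of a good split is achievable after scaling by $1-\eps$.

\emph{Step 2: reduction to good splits.} We replace any split by a good one while keeping each bound in \eqref{eq:outer} at least $e^{-\eps}$ times its original value. With $g_1=a$ and $g_2=1$,
\begin{equation}\label{eq:snr}
A_j+C(g_j^2p)=C\Big(g_j^2p+\frac{u_j^2}{1+y_j^2}\Big),\qquad y_j=\frac{v_j}{\sqrt{1+g_j^2p}} .
\end{equation}
This quantity increases with $p$ and is nonincreasing in $|v_j|$. The function $\log(1+y^2)$ is $1$-Lipschitz, and $C(e^{-\eps}x)\ge e^{-\eps}C(x)$. So changing $y_j$ by at most $\eps$ multiplies \eqref{eq:snr} by at least $e^{-\eps}$.

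Suppose first that $p+\eps^2v^2>p_0$. Set $p'=p+\eps^2v^2$ and $v'=(1-\eps^2)v$. The new split meets the power constraint and is good. Raising $p$ to $p'$ loses nothing. The subsequent change in $v_j$ is $\eps^2|g_jv|\le\eps\sqrt{1+g_j^2p'}$, as required.

Otherwise $|v|\le\eps/2$. Keep $p$, and replace $v$ by
\[
v'=-\operatorname{sgn}(a)\min\{|v|,\sqrt Q/|a|\}.
\]
Then $|v_1'|\le\min\{|v_1|,\sqrt Q\}$, so receiver 1 loses nothing. At receiver 2 we have $|v_2'-v_2|\le\eps$. For $|a|\ge1$ we also have $|v_2'|\ge(|c|-1)\sqrt Q$. The new split is therefore good when $|c|\ge1+1/\lambda_0$.
\end{proof}

\begin{remark}
The selection scheme is needed only at low precoding power. There the first two bounds in \eqref{eq:outer} are asymptotically the same as when receiver 2 is told the state \cite[Theorem 14]{DL}. Thus a strong state at receiver 2 acts as side information, although that receiver never decodes it.
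\end{remark}

\subsection{Capacity Theorem: Small $|c|$}

The condition on $c$ in Theorem \ref{th:large} cannot be omitted, as the next theorem shows. Let $\cO_0$ consist of the nonnegative pairs that satisfy
\begin{align}
R_1&\le C\Big(\frac{b^2P_1}{1+c^2Q}\Big),\label{eq:O1}\\
R_1&\le C(a^2z)+C\Big(\frac{(\sqrt{P_1}+au)^2+a^2q}{1+a^2z+(\sqrt Q+av)^2}\Big),\label{eq:O2}\\
R_2&\le q/2\label{eq:O3}
\end{align}
for some real $u,v$ and $q,z\ge0$ with $u^2+v^2+q+z\le P_2$.

\begin{theorem}[Capacity]\label{th:small}
For every $\eps\in(0,1)$ and $\Gamma<\infty$ there is a $K$ with the following property. If $|a|\ge K$, $|c|\le1/K$ and $a^2P_2\le\Gamma$, then the map
\[
(R_1,R_2)\mapsto\big(\max\{R_1-\eps,0\},\,(1-\eps)R_2\big)
\]
sends $\cC$ into $\cO_0$ and sends $\cO_0$ into $\cC$. The number $K$ does not depend on $b$, $P_1$, $P_2$ or $Q$.
\end{theorem}
\begin{proof}
Achievability uses Lemma \ref{lm:layers}, with receiver 1 decoding both layers. For the converse, we use the relation between mutual information and estimation error to extract a component of $X_2$ of power about $2R_2$. This component depends only on the messages and on very noisy observations of the state and the input. It is therefore of no use for precoding against the state at receiver 1. The proof is in Appendix \ref{ap:small}.
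\end{proof}

\begin{remark}
Fix a small value of $a^2P_2$, and take $P_1\ll a^2P_2$, $Q\gg1$, $|a|$ large and $|b|$ sufficiently large. In the coordinates $(2R_1/(a^2P_2),\,2R_2/P_2)$, the capacity region is close to the unit triangle for small $|c|$ and close to the unit square for large $|c|$.
\end{remark}

\section{Gaussian and Finite-Letter Inner Bounds}\label{sec:sub}

In this section we bound $\cG$ and $\cR_k$ from outside and compare them with $\cC$. We first record a property of every choice of variables in Definition \ref{def:R}.

Call a receiver \emph{strong} if it has the larger gain from transmitter 2, and \emph{weak} otherwise. We use the following notation.
\[
\begin{array}{c|ccccccc}
 & Y_s & Y_w & I_s & I_w & \Omega & \mu & d\\ \hline
|a|>1 & Y & Z & I_1 & I_2 & (T,V) & 1/a & c-1/a\\
0<|a|<1 & Z & Y & I_2 & I_1 & (T,U) & a & 1-ac
\end{array}
\]
Let $\tilde Y=\mu Y_s+\sqrt{1-\mu^2}\,N_0$, where $N_0\sim\cN(0,I_k)$ is independent of everything else, and put
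\[
\ell=I(S;Y_s|\Omega),\qquad \tilde\ell=I(S;\tilde Y|\Omega).
\]

\begin{lemma}\label{lm:any}
If $d\ne0$, then
\begin{align}
I_s-I_{12}&\le h(Y_s)-h(N_0)-\ell-I(T;S),\label{eq:L1}\\
I_w&\le h(Y_w)-h(dS)+\tilde\ell.\label{eq:L2}
\end{align}
Consequently, if $|a|>1$ and $ac\ne1$, the bounds \eqref{eq:Rb} and \eqref{eq:Rd} imply
\begin{equation}\label{eq:two}
kR_2\le\tilde\ell+k\delta_2,\qquad k(R_1+R_2)\le h(Y)-h(N_0)-\ell+\tilde\ell+k\delta_2,
\end{equation}
where
\[
\delta_2=\frac12\log\frac{1+(\sqrt{P_2}+|c|\sqrt Q)^2}{(c-1/a)^2Q}.
\]
\end{lemma}
\begin{proof}
Let $U_s$ be the one of $U,V$ that is not in $\Omega$. Then
\begin{align*}
I_s-I_{12}+I(T;S)&=I(T;Y_s)+I(U_s;Y_s|T)-I(U_s;\Omega S|T)\\
&\le I(\Omega;Y_s)+I(U_s;Y_s|\Omega S)\\
&=I(\Omega SU_s;Y_s)-\ell .
\end{align*}
This gives \eqref{eq:L1}. For \eqref{eq:L2}, we may realize $Y_w$ as $\tilde Y+dS$ plus a multiple of $X_1$, without changing its joint law with $(\Omega,S)$. Since $X_1$ is a function of $\Omega$,
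\begin{align*}
h(dS|\Omega)-h(Y_w|\Omega)&=h(dS|Y_w\Omega)-h(Y_w|S\Omega)\\
&=h(\tilde Y|Y_w\Omega)-h(\tilde Y|S\Omega)\le\tilde\ell .
\end{align*}
This gives \eqref{eq:L2}. For $|a|>1$ it follows that
\[
I_2-I(X_1;Z)\le h(Z|X_1)-h(dS)+\tilde\ell\le k\delta_2+\tilde\ell .
\]
Finally,
\[
I(V;Z|T)-I(V;S|T)-I(T;S)=I_2-I(T;Z)\le I_2-I(X_1;Z).
\]
Together with \eqref{eq:L1}, these inequalities yield \eqref{eq:two}.
\end{proof}

Note that $\delta_2\to0$ as $|c|\to\infty$ with the other parameters fixed, and that \eqref{eq:two} does not involve $b$.

\subsection{Gaussian Variables}

Let $\Gamma_1=(\sqrt{P_1}+|a|\sqrt{P_2}+\sqrt Q)^2$, so that $\E|Y|^2\le k(1+\Gamma_1)$.

\begin{proposition}[Bound on the Gaussian Region]\label{pr:gauss}
If $|a|>1$ and $ac\ne1$, every pair in $\cG$ satisfies
\begin{equation}\label{eq:G1}
R_1+a^2R_2\le\tfrac12\Gamma_1+a^2\delta_2 .
\end{equation}
If $0<|a|<1$ and $b=c=0$, every pair in $\cG$ satisfies
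\begin{equation}\label{eq:G2}
(1+a^{-2})R_1+R_2\le\frac{P_2}2+\frac1{2a^2}\log\frac{1+\Gamma_1}Q .
\end{equation}
\end{proposition}
\begin{proof}
Fix a value of the time-sharing variable. Let $\Sigma_0$, $\Sigma_1$ and $\Sigma_2$ be the covariance matrices of $Y_s$ unconditionally, given $\Omega$, and given $(\Omega,S)$. Then $\Sigma_0\succeq\Sigma_1\succeq\Sigma_2\succeq I_k$. Put $\Delta=\Sigma_1-\Sigma_2$. The covariance of $\tilde Y$ given $(\Omega,S)$ is at least $I_k$, so $\tilde\ell\le\frac12\mu^2\tr\Delta$. Since matrix inversion reverses the order,
\begin{align*}
2\ell&=\int_0^1\tr\big[(\Sigma_1-t\Delta)^{-1}\Delta\big]\,dt\\
&\ge\int_0^1\tr\big[(\Sigma_0-t\Delta)^{-1}\Delta\big]\,dt=\log\frac{\det\Sigma_0}{\det(\Sigma_0-\Delta)} .
\end{align*}
Using $\log\det(\Sigma_0-\Delta)\le\tr(\Sigma_0-\Delta-I_k)$, we obtain
\begin{equation}\label{eq:gkey}
h(Y_s)-h(N_0)-\ell+\mu^{-2}\tilde\ell\le\tfrac12\tr(\Sigma_0-I_k).
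\end{equation}

For $|a|>1$, add $a^2-1$ times the first bound in \eqref{eq:two} to the second, and apply \eqref{eq:gkey}. For $|a|<1$, add $a^{-2}-1$ times \eqref{eq:Ra} to \eqref{eq:Re}. The resulting right side is $I_2-I_{12}+a^{-2}I_1$, to which we apply \eqref{eq:L1}, \eqref{eq:L2} and \eqref{eq:gkey}. In each case a fixed combination of the rate constraints is bounded by a concave function of $(P_1,P_2)$. The bounds therefore survive averaging over the time-sharing variable.
\end{proof}

\begin{theorem}[Suboptimality of Gaussian Signaling]\label{th:gauss}
(a) For every $\kappa<2$ there is a channel of the form \eqref{eq:model} with
\[
\max_{\cC}\,(R_1+a^2R_2)>\kappa\,\max_{\cG}\,(R_1+a^2R_2).
\]
(b) For every $a$ with $|a|\notin\{0,1\}$ there are $b,c,P_1,P_2,Q$ for which $\cC\not\subseteq\cG$.
\end{theorem}
\begin{proof}
(a) Fix a small $\eps$, and let $K$ be given by Theorem \ref{th:large} with $\bar P=1$. Take $a=\max\{K,2\}$, $P_2=\eps/a^2$ and $P_1=Q=\eps^3$. Choose $c\ge K$ so large that $a^2\delta_2\le\eps^2$. By \eqref{eq:G1}, the maximum over $\cG$ is at most
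\[
\tfrac\eps2(1+2\eps)^2+\eps^2 .
\]
Choose $b$ so large that the split $(\sqrt{P_1},0,0,P_2)$ has $A_2\ge C(\eps)$. Then $(C(\eps),C(P_2))\in\cO$. Since $a^2C(P_2)\ge C(\eps)$, Theorem \ref{th:large} shows that the maximum over $\cC$ is at least $2(1-\eps)C(\eps)$. The ratio of the two bounds tends to $2$ as $\eps\to0$.

(b) Here it suffices to switch Costa's scheme on and off. Let $\Theta$ be Bernoulli with mean $\delta$, and let $X''\sim\cN(0,t)$ and $N\sim\cN(0,1)$, all independent. As in \cite{Verdu}, lower semicontinuity of divergence gives
\begin{equation}\label{eq:onoff}
\liminf_{\delta\to0}\frac{I(\Theta;\Theta X''+N)}\delta\ge D\big(\cN(0,1+t)\,\|\,\cN(0,1)\big)=\frac t2-C(t).
\end{equation}

Let $|a|>1$. Take $t=1$, $P_2=\delta$, the split $(\sqrt{P_1},0,0,\delta)$, and the precoder
\[
X'=\Theta X'',\qquad V=\Theta(X''+v_2\bS/2).
\]
Then $r_2=\delta C(1)$ for all $c$ and $Q$ \cite{Costa}. At $Q=0$, \eqref{eq:onoff} applied to $aX''$ gives
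\[
r_1+a^2r_2\ge\delta\big(\tfrac12a^2-C(a^2)+a^2C(1)\big)-o(\delta).
\]
Since $a^2C(1)>C(a^2)$, this exceeds $a^2P_2/2$ for small $\delta$. Fix such a $\delta$. The rate $r_1$ is lower semicontinuous in $Q$ and does not depend on $c$. Hence $(r_1,r_2)$ violates \eqref{eq:G1} when $P_1$ and $Q$ are small and $|c|$ is then large. For large $|b|$ this pair is achievable by Proposition \ref{pr:inner}.

Let $0<|a|<1$ and $b=c=0$, with any $P_1$. By continuity there is a $t>0$ with $t/2-C(t)=C(a^2t)$. Take $X_1=0$, $X_2=\Theta X''$ and $P_2=\delta t$. Apply \cite[Theorem 1]{NEC}, stated after Definition \ref{def:R}, with $T=\Theta$ and $V$ constant. Let $U$ be Costa's variable for receiver 1 when $\Theta=1$, and constant otherwise. Then $I_1\ge\delta C(a^2t)$, $I_2=I(\Theta;Z)$ and $I_{12}=0$. By \eqref{eq:onoff}, a pair $(R_1,0)$ is achievable with
\[
(1+a^{-2})R_1\ge\delta\big(\tfrac t2-C(t)+a^{-2}C(a^2t)\big)-o(\delta).
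\]
Since $a^{-2}C(a^2t)>C(t)$, this exceeds $P_2/2$ for small $\delta$. The rate does not depend on $Q$, so it violates \eqref{eq:G2} for large $Q$.
\end{proof}

\subsection{Arbitrary Variables on Finitely Many Letters}

The scheme of Theorem \ref{th:large} uses longer blocks as $\eps$ decreases. We now show that this cannot be avoided by a better choice of variables.

\begin{theorem}[Suboptimality of Finite-Letter Bounds]\label{th:letter}
For every $k_0$ there are a channel of the form \eqref{eq:model} and a pair $(R_1,R_2)\in\cC$ such that, for every $k\le k_0$,
\[
(R_1',R_2)\in\cR_k\quad\Longrightarrow\quad R_1'\le R_1-\frac{10^{-4}}k .
\]
\end{theorem}
\begin{proof}
We take $a^2P_2=1$, with $a$ large. By \eqref{eq:two}, a rate $R_2$ of order $P_2$ forces $Y$ to depend on $S$ given $\Omega$. We show that this costs a fixed number of nats per block, either through $\ell$ or through the distance of $Y$ from a Gaussian vector. By Theorem \ref{th:large}, the capacity region has no corresponding loss in the limit. The proof is in Appendix \ref{ap:letter}.
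\end{proof}

\section{Conclusion}\label{sec:con}

We determined the capacity region of the Gaussian cognitive interference channel with state in two limits of strong interference. For bounded $P_2$ and large $|c|$, the same power achieves the dirty paper rate at both receivers. For bounded $a^2P_2$ and small $|c|$, the power must be divided. In the first limit, Gaussian variables can lose a factor approaching two, and no fixed number of letters makes the superposition, Marton and Gel'fand-Pinsker bound tight on all channels.

We have not found the exact region at fixed gains, and we have not made the thresholds $K$ explicit. Theorems \ref{th:gauss} and \ref{th:letter} show that a better converse alone cannot close the gaps left in \cite{DL}. A natural next case is large $|a|$ with $c$ fixed. There the selection scheme must balance the shaping gain of a lattice against the stability of its cells under noise.

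\appendix

\vspace{8mm}
\noindent{\Large\textbf{Appendix}}

\section{Proof of Proposition \ref{pr:outer}}\label{ap:outer}

For random vectors in $\R^n$ we use the inner product $(A,B)_n=\frac1n\E\langle A,B\rangle$ and its norm $\|\cdot\|$. Let $O$ be either output block. The inputs are functions of $(W,S)$, so $h(O,\bS|W)=n\log(2\pi e)$. Therefore
\begin{equation}\label{eq:id}
I(W;O)=h(O)+h(\bS|OW)-n\log(2\pi e).
\end{equation}

Suppose that $O=L+\nu\tilde S+\tilde X+N$, where $L,\tilde S,\tilde X,N$ are mutually orthogonal, $\|\tilde S\|=\|N\|=1$ and $\|\tilde X\|^2=y$. The best estimate of $\tilde S$ by a multiple of $O-L$ has squared error $(1+y)/(1+y+\nu^2)$. Bounding both entropies by Gaussian ones gives
\begin{equation}\label{eq:moment}
\tfrac1n\big[h(O)+h(\tilde S|OL)\big]-\log(2\pi e)\le C(y)+C\Big(\frac{\|L\|^2}{1+y+\nu^2}\Big).
\end{equation}

Now consider a sequence of codes with vanishing error probability. The vectors $X_1$ and $\bS$ are orthogonal. Write
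\[
X_1=s\bar X_1,\qquad X_2=u\bar X_1+v\bS+X',
\]
where $\|\bar X_1\|=1$ and $X'$ is orthogonal to $\bar X_1$ and $\bS$. If $s=0$, omit $\bar X_1$ and take $u=0$. With $p=\|X'\|^2$, this is a power split.

Apply \eqref{eq:id} and \eqref{eq:moment} at receiver $j$, with $\tilde S=\bS$ and $L=u_j\bar X_1$, which is a function of $W$. This gives
\[
I(W;Y)\le n\big(A_1+C(a^2p)\big),\qquad I(W;Z)\le n\big(A_2+C(p)\big).
\]
Also $I(W_2;Z|W_1S)\le h(X'+N_2)-h(N_2)\le nC(p)$. Fano's inequality and compactness of the set of power splits complete the proof.

\section{Proof of Lemma \ref{lm:select}}\label{ap:select}

Assume $0<p\le1$. Let $\rho$ be the covering radius of $\Lambda$.

\emph{The selection rule.} Let $H=\{w\in\R^M:\sum_jw_j=0\}$, and let $\Pi$ be the orthogonal projection onto $H$. Densities and entropies of vectors in $H$ refer to Lebesgue measure on $H$. For $\tau>0$ and $w\in\R^M$ put
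\[
\psi(w)=\frac1\tau\log\sum_je^{\tau w_j}-\frac1M\sum_jw_j,\qquad \pi_j(w)=\frac{e^{\tau w_j}}{\sum_ie^{\tau w_i}} .
\]
Then $\psi(w)=\psi(\Pi w)$ and $\partial_j\psi=\pi_j-1/M$. The derivatives of $\psi$ of orders one to three are bounded. On $H$,
\begin{equation}\label{eq:psi}
\frac{|w|}M\le\max_jw_j\le\psi(w)\le\max_jw_j+\frac{\log M}\tau .
\end{equation}

Let $G\in H$ have density proportional to $e^{-\psi}$. Given $G$, let $J$ equal $j$ with probability $\pi_j(G)$. Put $\gamma=\E|\pi(G)|^2-1/M$. Then
\begin{equation}\label{eq:three}
\E\nabla\psi(G)=0,\qquad \E\,\partial_J\psi(G)=\gamma,\qquad \E\tr\nabla^2\psi(G)=\E|\nabla\psi(G)|^2=\gamma .
\end{equation}
The first identity follows from symmetry, the second from the law of $J$, and the third from integration by parts on $H$. As $\tau\to\infty$, $|\pi(w)|\to1$ for almost every $w$. By \eqref{eq:psi} and dominated convergence, $\gamma\to1-1/M$. Fix $\tau$ so that $\gamma\ge1-1/M-\eta/2$.

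\emph{The precoder.} Let $\Theta=(\Theta_1,\dots,\Theta_M)$ consist of independent vectors, each uniform on the Voronoi cell. Take $\Theta$, $(G,J)$, $\bS$ and the noises to be mutually independent. Put
\[
S_2=v_2\bS,\qquad g=a\sqrt p,\qquad \beta=\frac g{1+g^2},\qquad \lambda=\frac{\beta v_1}{v_2},
\]
with $\lambda=0$ if $v_1=0$. Since $|\beta|\le1/2$, we have $|\lambda|\le\lambda_0$ for every $a$. The candidates are
\[
x_j=[\Theta_j-\lambda S_2]=[\Theta_j-\beta v_1\bS].
\]
They are independent and uniform on the cell, and they are jointly independent of $(\bS,N_1,N_2,G,J)$. Each has mean zero, and $\E|x_j|^2=k$.

For $y\in\R^k$ define
\[
\phi_j(y)=\frac{|\Theta_j|^2-\big|[\Theta_j-\lambda y]\big|^2}{2\lambda}
\]
if $\lambda\ne0$, and $\phi_j(y)=\langle\Theta_j,y\rangle$ if $\lambda=0$. The distance to $\Lambda$ is $1$-Lipschitz and at most $\rho$, so $\phi_j$ is $\rho$-Lipschitz. With $\phi=(\phi_1,\dots,\phi_M)$, set
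\[
X'=\sqrt p\,x_J,\qquad V=G+\sqrt p\,\Pi\phi(S_2).
\]
Then $X'$ has power $p$ and is independent of $\bS$. The vector $V$ has a finite second moment and $h(V|\bS\Theta)=h(G)$, so $I(V;\bS|\Theta)<\infty$.

\emph{Receiver 1.} Given $J=j$, Lemma \ref{lm:esz} applies to $\Theta_j$ with $B=v_1\bS$. Hence
\[
kr_1\ge I(\Theta;Y'|J)-\log M\ge k\big(C(a^2p)-L_\Lambda\big)-\log M .
\]

\emph{Receiver 2.} Put $E=\phi(Z')-\phi(S_2)$. The vector $\phi(Z')$ is a function of $(Z',\Theta)$, and
\[
V-\sqrt p\,\Pi\phi(Z')=G-\sqrt p\,\Pi E .
\]
We bound the entropy of this vector by its cross entropy with the density of $G$. This gives
\begin{equation}\label{eq:cross}
kr_2=h(G)-h(V|Z'\Theta)\ge\E\big[\psi(G)-\psi(G-\sqrt p\,E)\big].
\end{equation}
Write $E=E_0+\sqrt p\,E_1$, where
\[
E_0=\phi(S_2+N_2)-\phi(S_2),\qquad E_1=\frac{\phi(S_2+N_2+\sqrt p\,x_J)-\phi(S_2+N_2)}{\sqrt p}.
\]
The coordinates of $E_0$ and $E_1$ are bounded in absolute value by $\rho|N_2|$ and $\rho^2$, respectively. The vector $E_0$ is independent of $G$, so $\E\langle\nabla\psi(G),E_0\rangle=0$ by \eqref{eq:three}. Taylor's theorem in \eqref{eq:cross} now gives
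\begin{equation}\label{eq:taylor}
kr_2\ge p\,\E\langle\nabla\psi(G),E_1\rangle-\frac p2\,\E\big[E_0^{\mathsf T}\nabla^2\psi(G)E_0\big]-B_0\,p^{3/2},
\end{equation}
where $B_0$ depends only on $\Lambda$, $M$ and $\tau$.

We compare $E_0$ and $E_1$ with
\[
E_0^*=\big(\langle x_j,N_2\rangle\big)_{j\le M},\qquad E_1^*=\big(\langle x_j,x_J\rangle\big)_{j\le M}.
\]
Let $\mathcal A$ be the event that every $x_j$ is at distance more than $|\lambda|(|N_2|+\rho)$ from the boundary of the cell. On $\mathcal A$, for all $|y|\le|N_2|+\rho$,
\[
\phi_j(S_2+y)-\phi_j(S_2)=\langle x_j,y\rangle-\tfrac\lambda2|y|^2 .
\]
Hence every coordinate of $E_0-E_0^*$ and of $E_1-E_1^*$ is bounded in absolute value by
\[
|\lambda|(|N_2|+\rho)^2+2\rho(|N_2|+\rho)\mathbf 1_{\mathcal A^c}.
\]
The law of this bound depends only on $\Lambda$, $M$ and $|\lambda|$. It tends to zero in $L^2$ as $\lambda\to0$, because the boundary of the cell has measure zero. So replacing $E_0,E_1$ by $E_0^*,E_1^*$ changes the two expectations in \eqref{eq:taylor} by at most some $e(\lambda)$, where $e(\lambda)\to0$ as $\lambda\to0$, uniformly in $p$, $a$, $v_1$ and $v_2$.

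Finally, $\E\langle x_i,x_j\rangle=k\mathbf 1\{i=j\}$ and $\E[E_0^*E_0^{*\mathsf T}]=kI_M$. By independence and \eqref{eq:three}, both expectations equal $k\gamma$ after the replacement. Thus
\[
kr_2\ge p\Big(\frac{k\gamma}2-\frac32e(\lambda)-B_0\sqrt p\Big).
\]
Choosing $p_0$ and $\lambda_0$ small enough proves the lemma.

\section{Proof of Theorem \ref{th:small}}\label{ap:small}

Throughout, $P_2\le\Gamma/K^2$, and we assume $K$ is large enough that $P_2\le1$ and $|c|\le1$. Let $\bar A$ denote the right side of \eqref{eq:O1}. We use two facts. First, $C(x^2/(1+y^2))$ is $\frac12$-Lipschitz in each of $x$ and $y$. Hence every power split satisfies
\begin{equation}\label{eq:A2}
\Big|A_2-C\Big(\frac{b^2s^2}{1+c^2Q}\Big)\Big|\le\sqrt{P_2}+\frac{P_2}2 .
\end{equation}
Second, if $v^2\le P_2$, $v_1=\sqrt Q+av$ and $F=1+a^2z+v_1^2$ with $z\ge0$, then
\begin{equation}\label{eq:Q}
\sqrt Q\le|v_1|+\sqrt\Gamma\le\sqrt{(1+\Gamma)F}.
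\end{equation}

\emph{Achievability.} Let $(R_1,R_2)\in\cO_0$, with parameters $u,v,q,z$. Use the split $(\sqrt{P_1},u,v,q+z)$ and the precoder of Lemma \ref{lm:layers}, with $L_\Lambda\le\eps/2$. Then
\[
r_2\ge\frac{q}{2(1+P_2)}\ge(1-\eps)R_2
\]
for large $K$. If $R_1\le\eps$, then \eqref{eq:inner} completes the proof. Otherwise we use \eqref{eq:inner2}. Since $\Theta$ is independent of $(V,\bS)$,
\[
I(\Theta V;Y')-I(V;\bS|\Theta)\ge kr_1+I(V;Y')-I(V;\bS).
\]

Put $F'=F+a^2q$. Estimate $X''$ and $\bS$ linearly from $Y'$. By the triangle inequality, $V$ can be estimated with root mean square error per dimension at most
\[
\sqrt{qF/F'}+\alpha|v_2|\sqrt{(1+\Gamma)/F'}\le\sqrt{qF/F'}\,\big(1+2(1+\Gamma)\sqrt{P_2}\big).
\]
Here we used $\alpha\le q\le P_2$ and $|v_2|\le\sqrt Q+1\le2\sqrt{(1+\Gamma)F}$. It follows that
\[
\tfrac1k\big[I(V;Y')-I(V;\bS)\big]\ge\tfrac12\log(F'/F)-2(1+\Gamma)\sqrt{P_2},
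\]
which also holds trivially for $q=0$.

The sum $A_1+\frac12\log(F'/F)+C(a^2z)$ equals the right side of \eqref{eq:O2}. So the right side of \eqref{eq:inner2} is at least $R_1-\eps/2-2(1+\Gamma)\sqrt{P_2}$. Moreover, $R_2\le P_2/2$, and $A_2\ge R_1-\sqrt{P_2}-P_2/2$ by \eqref{eq:A2}. For large $K$, Proposition \ref{pr:inner} therefore gives $(R_1-\eps,(1-\eps)R_2)\in\cC$.

\emph{Converse.} Consider codes with vanishing error probability, and use the notation of Appendix \ref{ap:outer}. Proposition \ref{pr:outer} and \eqref{eq:A2} give $R_1\le\bar A+\sqrt{P_2}+P_2$. This accounts for \eqref{eq:O1}.

Let $t=\eps/2$ and $\theta_0=1/(1-t)\le2$. Split $N_2=N'+N''$ into independent Gaussian parts of variances $t$ and $1-t$. With a further independent $N_0\sim\cN(0,I_n)$, define
\[
S'=cS+N',\qquad O_\theta=\sqrt\theta X_2+N_0,
\]
\[
\Xi_\theta=\E[X_2|WS'O_\theta]-\E[X_2|W_1S'O_\theta].
\]
We recall from \cite{GSV} that, for any $X$ of finite power and any $A$, with $(X,A)$ independent of $N_0$,
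\begin{equation}\label{eq:immse}
\frac{d}{d\theta}I(X;\sqrt\theta X+N_0|A)=\frac12\,\E\big|X-\E[X|A,\sqrt\theta X+N_0]\big|^2 .
\end{equation}
The vector $S'$ is independent of $W$. Given $W_1$, the output $Z$ is a function of $(S',X_2+N'')$. Thus
\begin{align*}
nR_2-o(n)&\le I(W_2;O_{\theta_0}|W_1S')\\
&=I(X_2;O_{\theta_0}|W_1S')-I(X_2;O_{\theta_0}|WS')=\frac n2\int_0^{\theta_0}\|\Xi_\theta\|^2\,d\theta .
\end{align*}
Fix $\theta\le\theta_0$ such that $q=\|\Xi_\theta\|^2\ge2(1-t)R_2-o(1)$. For large $n$, \eqref{eq:O3} then holds for $(1-\eps)R_2$.

Write $\Xi_\theta=\sqrt q\,\bar\Xi$. If $q=0$, omit $\bar\Xi$ below and take $\zeta=0$. The vector $\bar\Xi$ is a function of $(W,S',O_\theta)$ and is orthogonal to all square-integrable functions of $(W_1,S',O_\theta)$. It also satisfies $(X_2,\bar\Xi)_n=\sqrt q$.

We show that $\zeta=(\bS,\bar\Xi)_n$ is small. The vector $S^\perp=\bS-\E[\bS|S']$ is white Gaussian with variance at most one, and is independent of $(W,S')$. Since $\zeta=(S^\perp,\bar\Xi)_n$, the Gaussian entropy bound gives
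\[
\zeta^2\le\big\|\E[S^\perp|WS'O_\theta]\big\|^2\le\tfrac2nI(S^\perp;O_\theta|WS')\le2P_2 .
\]

Next, revealing $(S',O_\theta)$ to receiver 1 changes \eqref{eq:id} very little. Since $S'-c(Y-X_1)=N'-c(aX_2+N_1)$,
\begin{equation}\label{eq:genie}
\tfrac1nI(S;S'O_\theta|YW)\le C\Big(\frac{c^2(1+\Gamma)}t\Big)+C(2P_2).
\end{equation}

Put $\tilde S=(\bS-\zeta\bar\Xi)/\sqrt{1-\zeta^2}$. The vectors $\bar X_1,\bar\Xi,\tilde S$ are orthonormal. Decompose
\[
X_2=u\bar X_1+\sqrt q\,\bar\Xi+v\tilde S+X',
\]
with $X'$ orthogonal to all three, and let $z=\|X'\|^2$. Then $u^2+v^2+q+z\le P_2$, and $Y=L+\nu\tilde S+aX'+N_1$, where
\[
L=(s+au)\bar X_1+(a\sqrt q+\zeta\sqrt Q)\bar\Xi,\qquad \nu=\sqrt{Q(1-\zeta^2)}+av .
\]
We have $h(\bS|YWS'O_\theta)\le h(\tilde S|YL)$. So \eqref{eq:id} and \eqref{eq:moment} bound $\frac1nI(W;Y)$ by
\[
C(a^2z)+C\Big(\frac{\|L\|^2}{1+a^2z+\nu^2}\Big)
\]
plus the right side of \eqref{eq:genie}.

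It remains to remove $\zeta$. Let $\xi=\sqrt{2P_2(1+\Gamma)}$. By \eqref{eq:Q}, setting $\zeta=0$ changes each of $\|L\|$ and $\nu$ by at most $|\zeta|\sqrt Q\le\xi\sqrt F$. The triangle inequality then gives
\[
C\Big(\frac{\|L\|^2}{1+a^2z+\nu^2}\Big)\le C\Big(\frac{(s+au)^2+a^2q}F\Big)+\log\frac{1+2\xi}{1-\xi}.
\]
Replacing $s$ by $\sqrt{P_1}$ and $u$ by $\operatorname{sgn}(a)|u|$ can only increase this bound. All error terms tend to zero as $K\to\infty$, uniformly in the remaining parameters. By Fano's inequality, \eqref{eq:O2} holds for $\max\{R_1-\eps,0\}$ when $K$ and $n$ are large. Since $\cO_0$ is closed, the proof is complete.

\section{Proof of Theorem \ref{th:letter}}\label{ap:letter}

Let $a\ge5$ and $P_1=P_2=Q=a^{-2}$. Then $\Gamma_1=(1+2/a)^2$, and $\sigma^2=1+\Gamma_1$ is at most $3$. Choose $c\ge a$ so large that $\delta_2\le1/(8a^2)$. Choose $b$ so large that the split $(\sqrt{P_1},0,0,P_2)$ has $A_2\ge C(1)$. By Theorem \ref{th:large}, as $a\to\infty$ there are achievable pairs with
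\begin{equation}\label{eq:pair}
R_1=C(1)-o(1),\qquad R_2=P_2/3 .
\end{equation}

Now take any $k$-letter variables as in Definition \ref{def:R}, and any pair $(R_1',R_2')$ that satisfies their constraints and has $R_2'\ge P_2/4$. By \eqref{eq:two},
\begin{equation}\label{eq:low}
\tilde\ell\ge\frac k{8a^2}.
\end{equation}
Put $D_Y=\frac k2\log(2\pi e\sigma^2)-h(Y)$. Since $\E|Y|^2\le k\sigma^2$, the divergence of the law of $Y$ from $\cN(0,\sigma^2I_k)$ is at most $D_Y$. We show that $\ell+D_Y$ is bounded below by an absolute constant.

Let $O_\theta=\sqrt\theta\,Y+N_0$ and $\theta_0=1/(a^2-1)$. The vector $\tilde Y$ is a multiple of $O_{\theta_0}$. By \eqref{eq:immse},
\begin{equation}\label{eq:m}
\tilde\ell=\frac12\int_0^{\theta_0}m(\theta)\,d\theta,\qquad m(\theta)=\E\big|\E[Y|\Omega SO_\theta]-\E[Y|\Omega O_\theta]\big|^2 .
\end{equation}
Split $Y$ into $Y\mathbf 1\{|Y|\le r\}$ and $Y\mathbf 1\{|Y|>r\}$, where $r^2=64k\sigma^2$.

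For the bounded part, Pinsker's inequality shows that the difference of the two conditional means has second moment at most
\[
2r^2I(Y;S|\Omega O_\theta)\le2r^2\ell .
\]
For the other part, that second moment is at most $\E[|Y|^2;|Y|>r]$. To bound it, let $f(y)=|y|^2\mathbf 1\{|y|>r\}/(8\sigma^2)$. For $Y^*\sim\cN(0,\sigma^2I_k)$,
\[
\E e^{f(Y^*)}\le1+e^{-r^2/(8\sigma^2)}\,\E e^{|Y^*|^2/(4\sigma^2)}=1+e^{-8k}2^{k/2}\le1+e^{-7}.
\]
The variational formula for divergence gives $\E f(Y)\le D_Y+e^{-7}$. Combining the two parts,
\[
m(\theta)\le4r^2\ell+16\sigma^2(D_Y+e^{-7})\le768k(\ell+D_Y)+0.05 .
\]

On the other hand, \eqref{eq:low} and \eqref{eq:m} show that the average of $m$ over $[0,\theta_0]$ is at least $k(a^2-1)/(4a^2)\ge0.24k$. Hence
\[
\ell+D_Y\ge\frac{0.19}{768}>2\cdot10^{-4}.
\]
Also, $\tilde\ell\le\theta_0k\sigma^2/2$ by \eqref{eq:m}. The second bound in \eqref{eq:two} now gives
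\[
R_1'\le C(\Gamma_1)-\frac{\ell+D_Y}k+\frac{\tilde\ell}k+\delta_2\le C(1)-\frac{2\cdot10^{-4}}k+O(1/a),
\]
with an absolute implied constant. This bound passes to the closure at $R_2'=P_2/3$. For $a$ large enough in terms of $k_0$, comparison with \eqref{eq:pair} proves the theorem.

\begin{small}
\begin{thebibliography}{99}

\bibitem{GP} S. I. Gel'fand and M. S. Pinsker. Coding for channel with random parameters. \emph{Probl. Control Inf. Theory}, 9(1):19--31, 1980.

\bibitem{Costa} M. H. M. Costa. Writing on dirty paper. \emph{IEEE Trans. Inf. Theory}, 29(3):439--441, 1983.

\bibitem{Steinberg} Y. Steinberg. Coding for the degraded broadcast channel with random parameters, with causal and noncausal side information. \emph{IEEE Trans. Inf. Theory}, 51(8), 2005.

\bibitem{SSV} A. Somekh-Baruch, S. Shamai, and S. Verd\'u. Cooperative multiple-access encoding with states available at one transmitter. \emph{IEEE Trans. Inf. Theory}, 54(10), 2008.

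\bibitem{Khisti} A. Khisti, U. Erez, A. Lapidoth, and G. W. Wornell. Carbon copying onto dirty paper. \emph{IEEE Trans. Inf. Theory}, 53(5), 2007.

\bibitem{Rini} S. Rini and S. Shamai. On the capacity of the carbon copy onto dirty paper channel. \emph{IEEE Trans. Inf. Theory}, 63(11), 2017.

\bibitem{Marton} K. Marton. A coding theorem for the discrete memoryless broadcast channel. \emph{IEEE Trans. Inf. Theory}, 25(3):306--311, 1979.

\bibitem{NEC} C. Nair, A. El Gamal, and Y.-K. Chia. An achievability scheme for the compound channel with state noncausally available at the encoder. arXiv:1004.3427, 2010.

\bibitem{SSV2} A. Somekh-Baruch, S. Shamai, and S. Verd\'u. Cognitive interference channels with state information. In \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2008.

\bibitem{DL} R. Duan and Y. Liang. Bounds and capacity theorems for cognitive interference channels with state. arXiv:1207.0016, 2012. Theorem numbers refer to this version.

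\bibitem{Liang09} Y. Liang, A. Somekh-Baruch, H. V. Poor, S. Shamai, and S. Verd\'u. Capacity of cognitive interference channels with and without secrecy. \emph{IEEE Trans. Inf. Theory}, 55(2), 2009.

\bibitem{Philosof} T. Philosof, R. Zamir, U. Erez, and A. Khisti. Lattice strategies for the dirty multiple access channel. \emph{IEEE Trans. Inf. Theory}, 57(8), 2011.

\bibitem{AZ} E. Abbe and L. Zheng. A coordinate system for Gaussian networks. \emph{IEEE Trans. Inf. Theory}, 58(2), 2012.

\bibitem{HK26} A counterexample to the conjectured optimality of Gaussian Han-Kobayashi coding. Preprint, arXiv:2612.24778.

\bibitem{HLL} M. Huang, Y. Liu, and Y. Liu. Sub-optimality of Marton's inner bound for the two-receiver broadcast channel. arXiv:2608.19869, 2026.

\bibitem{Uncomp} The uncomputability of Gaussian network capacity. Preprint, arXiv:2612.51166.

\bibitem{OS} T. J. Oechtering and M. Skoglund. Bidirectional broadcast channel with random states noncausally known at the encoder. \emph{IEEE Trans. Inf. Theory}, 59(1), 2013.

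\bibitem{ESZ} U. Erez, S. Shamai, and R. Zamir. Capacity and lattice strategies for canceling known interference. \emph{IEEE Trans. Inf. Theory}, 51(11), 2005.

\bibitem{SLM} R. W. B\"auml, R. F. H. Fischer, and J. B. Huber. Reducing the peak-to-average power ratio of multicarrier modulation by selected mapping. \emph{Electronics Letters}, 32(22), 1996.

\bibitem{ZF} R. Zamir and M. Feder. On lattice quantization noise. \emph{IEEE Trans. Inf. Theory}, 42(4), 1996.

\bibitem{Verdu} S. Verd\'u. On channel capacity per unit cost. \emph{IEEE Trans. Inf. Theory}, 36(5), 1990.

\bibitem{GSV} D. Guo, S. Shamai, and S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inf. Theory}, 51(4), 2005.

\end{thebibliography}
\end{small}

\end{document}
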